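# The Value of Near-Ties in Large-Scale Factorial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that tests combinations of product features often has many combinations that are about equally good. With a single factor, $g$ near-optimal arms divide the traffic needed for selection by $g$. We determine what near-ties are worth when there are $m$ factors and the mean outcomes form an incoherent tensor of Tucker rank $r$, as in Wen, Chen, Sun and Zhang (2026). Let $H$ bound their factor-level gap complexity, with gaps truncated at the tolerance $\epsilon$. Suppose that $g$ near-optimal combinations share no level. For fixed order, rank and incoherence, the minimax budget for selecting an $\epsilon$-good combination with probability $1-\delta$ is, up to logarithmic factors,

$$
\frac{\sigma^2H}{g}\Big(\log\frac1\delta+K^{1-1/m}\log^{1/m}\frac1\delta\Big),
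\qquad K=\min\{g,\ \epsilon^{-(r-1)/2}\}.
$$

The second term is the cost of finding levels that belong together. The lower bound holds for every adaptive design, even on well-conditioned tensors. The upper bound needs no condition on singular values or on the subtensors that survive elimination.

**Keywords:** factorial experiments; low-rank tensors; fixed-budget selection; gap-dependent lower bounds

## 1. Introduction

In a conventional experiment, an abundance of good options makes selection easier. If one advertisement in ten is good enough to launch, the platform can test a small random sample and ignore the rest of the catalog.

Compositional products complicate this argument. A checkout page may have a hundred excellent designs, each pairing a particular layout with a particular payment flow. A sample can contain excellent layouts and excellent flows but no excellent pair. Low rank should ease the problem, because levels with similar latent profiles can replace one another. The question is by how much.

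Wen et al. (2026) score each level by the best outcome it can achieve. Their Theorem 2 bounds the selection error through the ordered gaps $\Delta_t$ of these scores. Its tensor stage is governed by $H_{2,\mathrm I}=\max_{t\ge2}t/\Delta_t^2$. Its vector stage is governed by a quantity $M_{\rm row}$ of the form $\max_t t^m/\Delta_t^2$, and only this stage is credited for the number of good levels. The theorem does not apply once a quarter of the levels of some factor are nearly tied. This leads to our question:

> *How far can the gap-dependent guarantee for low-rank factorial experiments be improved, and how much traffic do near-ties save?*

We make three contributions.

First, we give a design that attains the budget in the abstract (Theorem 1). With a unique optimum, it needs $\widetilde O(\sigma^2H_{2,\mathrm I}\log(1/\delta))$ users, so $M_{\rm row}$ can be removed entirely. With many disjoint good combinations, the budget can be independent of the number of levels.

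Second, we prove a matching lower bound for all adaptive designs (Theorem 2). At fixed confidence and small tolerance, $g$ disjoint optima save only a factor $g^{1/m}$ when $r\ge2$. The full factor $g$ returns when $\log(1/\delta)$ reaches $K$.

Third, we show that disjointness matters. Many tied levels in every factor give no worst-case saving on their own (Proposition 2).

### 1.1 Relationship to Closely Related Literature

For unstructured arms, the benefit of many good arms was studied by Chaudhuri and Kalyanakrishnan (2017), Katz-Samuels and Jamieson (2020), and Zhao et al. (2023). Our first term is the factorial analogue of their rates. Our final step is the Sequential Halving of Karnin et al. (2013), and we take the worst case over instances of bounded complexity, as Carpentier and Locatelli (2016) do.

For low-rank rewards, Katariya et al. (2017) and Kveton et al. (2017) prove gap-dependent bounds on cumulative regret. Bayati et al. (2022) run a matrix bandit on a random submatrix and express the loss through a subsampling cost function. Our Proposition 1 gives an explicit subsample size in terms of rank and order. To our knowledge, the second term of our rate is new as both an upper and a lower bound, even for matrices.

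Several ingredients are classical. Completion from a few anchor levels follows the cross design of Zhang (2019); see also Krishnamurthy and Singh (2013). The exponent $(r-1)/2$ is that of Dudley (1974) for approximating convex bodies, and we obtain it with the change of variables of Minty (1962). Resampling within cells resembles block approximation in entropic transport (see Carlier et al. 2023). Birthday arguments for hidden matchings appear in property testing (Fischer et al. 2002).

## 2. Our Solution: Subsample, Anchor, and Then Verify

### 2.1 Sampling Model and Decision Objective

There are $m\ge2$ factors with $d$ levels each. Combination $x\in[d]^m$ has mean $\mathcal T_x\in[0,1]$, and $\mu_\star=\max_x\mathcal T_x$. A design assigns $N$ users sequentially, observes $Y_t=\mathcal T_{x_t}+\xi_t$, and recommends one combination. A combination is *$\eta$-good* if its mean is at least $\mu_\star-\eta$. The design *errs* if its recommendation is not $\epsilon$-good.

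The *gap* of level $i$ of factor $k$ is $\mu_\star-\max\{\mathcal T_x:x_k=i\}$. Let $g_k(\eta)$ count the levels of factor $k$ with gap at most $\eta$. Let $\Delta_t$ be the minimum over factors of the $t$-th smallest gap. These are the quantities of Wen et al. Set

$$
H_\epsilon=\max_{1\le t\le d}\frac{t}{\max\{\Delta_t,\epsilon\}^2},
\qquad\text{so that}\qquad
g_k(\eta)\le H_\epsilon\eta^2\quad\text{for all }\eta\ge\epsilon. \tag{1}
$$

### 2.2 Counting Near-Ties

Two combinations are *disjoint* if they differ in every factor. Let $\nu(\eta)$ be the largest number of pairwise disjoint $\eta$-good combinations. We study tensors of rank at most $r$ with $H_\epsilon\le H$ and $\nu(\epsilon/2)\ge g$, where $g$ is a positive integer. By (1), this forces $H\epsilon^2\ge g$. Throughout,

$$
K=\min\{g,\epsilon^{-(r-1)/2}\},\qquad
L=\lceil\log(7/\delta)\rceil,\qquad
\Psi=\frac Hg\big(L+K^{1-1/m}L^{1/m}\big).
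$$

Our design subsamples just enough levels to contain many good combinations. It measures each level against fixed anchors, which remain in use however poorly they perform. It keeps a level only after a direct test confirms a prediction that involves it. The last step prevents one badly estimated level from inflating the scores of all its partners.

## 3. Algorithm

### 3.1 Pool, anchors, and readings

Let $\mu_0$ be the incoherence parameter of Assumption 1 below. Put $s=\lceil8\mu_0r\log(10mr)\rceil$ and $\Lambda=2\mu_0r$. The constants $C_0\ge1$ and $C_1\ge2$ come from Lemma 1 and Proposition 1.

**Pool.** Let $p=C_1\Psi/H$. Make $\lceil p\rceil$ copies of every level, and keep each copy independently with probability $p/\lceil p\rceil$. The kept copies form the *pool* and are treated as distinct levels.

**Predictions.** The *anchors* are lists $S_1,\dots,S_m$ of $s$ levels each, and the *block* is the subtensor on $\prod_kS_k$. The *profile* of a level consists of the $s^{m-1}$ cells that combine it with anchors of all other factors.

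Given an estimated block $\widehat{\mathcal B}$, fit the estimated profile of level $i$ of factor $k$ by a combination of the mode-$k$ slices of $\widehat{\mathcal B}$. Choose the weights $\hat a_{k,i}$ to minimize the sup-norm error subject to $\|\hat a_{k,i}\|_1\le\Lambda$. This is a linear program. Predict

$$
\widehat{\mathcal T}_x=\sum_{j_1,\dots,j_m}\widehat{\mathcal B}_{j_1\dots j_m}\prod_k\hat a_{k,x_k}(j_k).
$$

**Readings.** Let $\gamma_\ell=2^{-\ell}$, and let $R$ be the least integer with $\gamma_R\le\epsilon/16$. Define

$$
q_\ell=mpH(32\gamma_\ell)^2,\qquad
\bar n=(s^{m-1}+1)\sum_{\ell=0}^{R-1}\lceil7q_\ell+m\rceil .
$$

A *reading* of a cell in round $\ell$ is the average of $\lceil2\sigma^2C_0^2\gamma_\ell^{-2}\log(2e\bar n)\rceil$ fresh outcomes. Let $n_*$ be the power of two in $[4L,8L)$.

### 3.2 Two-stage algorithm

**Algorithm 1.**

1. **Anchor.** Choose anchors by Lemma 3 with $\eta=\gamma_R/C_0$. Estimate each cell of the block from $\lceil2\sigma^2\eta^{-2}(L+\log(2s^m))\rceil$ users.
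2. **Subsample.** Draw the pool and make all its levels active. Abort if it has more than $7q_0$ levels.
3. **Tensor stage.** For $\ell=1,\dots,R-1$, clear all marks, read the profiles of all active levels, and form $\widehat{\mathcal T}$. A combination of active levels is *eligible* if it contains an unmarked level. While one exists and fewer than $7q_\ell$ levels have been marked in this round:
   - Read the eligible combination $x$ with the largest $\widehat{\mathcal T}_x$.
   - If the reading is at least $\widehat{\mathcal T}_x-2\gamma_\ell$, mark the levels of $x$. Otherwise *reject* $x$ and deactivate its levels.

   At the end of the round, deactivate all unmarked levels.
4. **Vector stage.** In round $R$, read the active profiles and form $\widehat{\mathcal T}$. Greedily choose $n_*$ disjoint active combinations in decreasing order of $\widehat{\mathcal T}$, aborting if they run out. Select one by Lemma 2 with $\tau=\epsilon/4$.

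On aborting, the algorithm recommends an arbitrary combination.

## 4. Theoretical Results

The letters $c,C$ and the notation $O(\cdot)$ refer to positive constants that depend only on $m,r,\mu_0$. The notation $\widetilde O(\cdot)$ also hides logarithms.

### 4.1 Assumptions

**Assumption 1 (Low rank and incoherence).** The column space of each mode-$k$ matricization has an orthonormal basis $U_k$ with at most $r$ columns and $\|U_k\|_{2,\infty}^2\le\mu_0r/d$, where $\mu_0\ge1$.

**Assumption 2 (Noise).** Each outcome is an independent draw from a fixed distribution attached to the assigned combination. The noise is centered and $\sigma^2$-sub-Gaussian, with $\sigma\ge1$.

Let $\mathfrak C(H,g,\epsilon)$ be the class of $[0,1]$-valued tensors, of any side length $d$, that satisfy Assumption 1, $H_\epsilon\le H$ and $\nu(\epsilon/2)\ge g$. Designs may know $d$, $\sigma$ and all parameters of the class.

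### 4.2 Gap-dependent guarantees

The first result is structural and does not use incoherence.

**Proposition 1 (A small pool suffices).** Let $\epsilon\le1$. Suppose $\mathcal T$ has entries in $[0,1]$, multilinear rank at most $(r,\dots,r)$, and $\nu(\epsilon/2)\ge g$. If $C_1$ is large enough, then with probability at least $1-e^{-L}$ the pool contains $10mL$ disjoint $(5\epsilon/8)$-good combinations.

**Theorem 1 (Upper bound).** Let $\epsilon,\delta\in(0,1)$ and let Assumption 2 hold. On every tensor in $\mathfrak C(H,g,\epsilon)$, Algorithm 1 uses at most $C\sigma^2\Psi\log^3(2\Psi)$ users and errs with probability at most $\delta$.

The proofs are in Sections EC.2.1 and EC.2.2.

To compare with Wen et al., suppose that $H_{2,\mathrm I}$ is finite, and take $g=1$ and $\epsilon=\Delta_2/2$. Only the optimum is then $\epsilon$-good, and $H_\epsilon\le2H_{2,\mathrm I}$. Theorem 1 finds the optimum with $\widetilde O(\sigma^2H_{2,\mathrm I}L)$ users. Their theorem also requires a budget of order $M_{\rm row}$, which is at least $d^m$ for means in $[0,1]$. It further assumes completion guarantees on every surviving subtensor.

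### 4.3 Limits on further improvement

**Theorem 2 (Lower bound).** Let $\mu_0\ge32$, $\epsilon,\delta\le1/8$ and $H\ge Cg/\epsilon^2$. Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\ge1$. If a design with budget $N$ errs with probability at most $\delta$ on every tensor in $\mathfrak C(H,g,\epsilon)$, then

$$
N\ \ge\ c\,\max\Big\{1,\frac{\sigma^2}{\log H}\Big\}\,\Psi .
$$

This remains true if the class is restricted to tensors with $d=\lfloor H/16\rfloor$, multilinear rank exactly $(r,\dots,r)$, and all nonzero singular values of all matricizations of order $d^{m/2}$.

**Proposition 2 (Tied levels alone do not help).** Let $r\ge2$, $\mu_0\ge32$, $\epsilon\le1/8$ and $H\ge Ct/\epsilon^2$ for a positive integer $t$. Let the noise be $\mathcal N(0,\sigma^2)$. Every design errs with probability at least $\frac14\exp(-CN/(\sigma^2H))$ on some tensor in $\mathfrak C(H,1,\epsilon)$ that has $g_k(0)\ge t$ for every $k$.

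The proofs are in Section EC.2.3.

Write $u=gN/(\sigma^2H)$. Up to logarithmic factors, Theorems 1 and 2 identify the optimal error exponent as

$$
\min\{u,\ u^m/K^{m-1}\}.
$$

It grows like the $m$-th power of the budget until $u$ reaches $K$, and linearly afterwards. For $m=3$ and $r=2$, the configuration in the bundling study of Wen et al., near-ties save a factor $\max\{g^{1/3},g\epsilon^{1/3}\}$ at fixed confidence.

### 4.4 Implications and scope

Suppose that $\nu(\epsilon/2)\ge d/4$, a regime outside the gap-dependent theorem of Wen et al. Since $H_\epsilon\le d/\epsilon^2$, our budget at fixed confidence is

$$
\widetilde O\big(\sigma^2\epsilon^{-2-(r-1)(m-1)/(2m)}\big),
$$

with no dependence on $d$.

This can be far below the cost of unstructured search. In the construction of Section EC.2.3, take $d$ large and divide the candidate levels evenly among all grid types. Then $\nu(0)\ge d/2$, but only a fraction $O(\epsilon^{(r-1)(m-1)/2})$ of the combinations is $\epsilon$-good. A procedure that receives the combinations as randomly ordered, unlabeled arms needs of order the reciprocal of this fraction. For $m=4$, $r=5$ and $\sigma=1$, it needs order $\epsilon^{-6}$ users, against our $\widetilde O(\epsilon^{-7/2})$. Low rank can therefore remain valuable when many levels are tied, contrary to an informal remark in the introduction of Wen et al.

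Our bounds match over the class $\mathfrak C(H,g,\epsilon)$. We do not claim optimality on every instance, or when $d$ is prescribed separately from $H$. The dependence of the constants on $m,r,\mu_0$ is not optimized.

# Electronic Companion

Section EC.1 analyzes the components of Algorithm 1, and Section EC.2 proves the main results. Besides scalar Chernoff bounds, we use three published inequalities.

**(T1)** (Janson 1990.) Keep the elements of a finite set independently. For a list of nonempty subsets $x_j$, with repeats allowed, let $I_j$ indicate that all of $x_j$ is kept. Then
$$\Pr\Big(\sum_jI_j=0\Big)\le\exp\Big(-\frac{(\sum_j\mathbb EI_j)^2}{2\bar\Delta}\Big),\qquad \bar\Delta=\sum_{(j,j'):\,x_j\cap x_{j'}\ne\emptyset}\mathbb E[I_jI_{j'}].$$

**(T2)** (Tropp 2012.) Consider independent positive semidefinite matrices of dimension at most $r$ and norm at most $B$. If their sum has mean $aI$, its least eigenvalue is below $a/2$ with probability at most $re^{-a/(8B)}$.

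**(T3)** (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1.) Suppose two $[0,1]$-valued tensors share no $\epsilon$-good combination. Suppose the cells where they differ receive $n$ users in expectation under the first tensor. With $\mathcal N(0,\sigma^2)$ noise, the design errs on one of the two with probability at least $\frac14e^{-n/(2\sigma^2)}$.

## EC.1 Algorithmic Components

Call the anchors *$(A,\eta)$-spanning* if, in each mode, every slice of $\mathcal T$ is within $\eta$ in sup norm of a combination of anchor slices whose weights have $\ell_1$ norm at most $A$.

**Lemma 1 (Completion).** Suppose the anchors are $(\Lambda,\eta)$-spanning. If the block and the $m$ profiles of $x$ are estimated within $\eta$ entrywise, then $|\widehat{\mathcal T}_x-\mathcal T_x|\le C_0\eta$.

*Proof.* Work on the index sets $S_k\sqcup\{x_k\}$, and extend $\widehat{\mathcal T}$ by giving each anchor its own unit vector as weights. Let $e_j$ be the largest error over cells with at most $j$ non-anchor coordinates. Then $e_0\le\eta$. The spanning weights fit each estimated profile within $(2+\Lambda)\eta$. The fitted weights do at least as well, so $e_1\le(3+\Lambda)\eta$.

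Let $P_k$ be the operator that overwrites slice $x_k$ by its spanning combination of anchor slices. Define $\widehat P_k$ likewise from the fitted weights. Then $\|(I-P_k)\mathcal T\|_\infty\le\eta$ and $(I-\widehat P_l)\widehat{\mathcal T}=0$. Operators on different modes commute, so for $k\ne l$,

$$
\|(I-P_k)(I-\widehat P_l)(\mathcal T-\widehat{\mathcal T})\|_\infty\le(1+\Lambda)\eta .
$$

Expand this at a cell with $j\ge2$ non-anchor coordinates, among them $k$ and $l$. It gives $e_j\le2\Lambda e_{j-1}+\Lambda^2e_{j-2}+(1+\Lambda)\eta$. Hence $e_m\le C_0\eta$. ∎

The next lemma is a version of a result of Zhao et al. (2023). We include a short proof.

**Lemma 2 (Halving with many good arms).** Consider $n=2^J\ge2$ arms with $\sigma^2$-sub-Gaussian noise, at least half of which have mean at least $a$. For $\tau\le1\le\sigma$, Sequential Halving with $O(\sigma^2\tau^{-2}(n+L)J^3)$ pulls returns an arm of mean at least $a-\tau$, except with probability $e^{-L}$.

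*Proof.* In each of $J$ rounds, split $B$ pulls equally among the $n'$ current arms and keep the empirically better half. Call an estimate accurate if its error is at most $\tau/(2J)$. By a union bound over subsets, more than $n'/4$ estimates are inaccurate with probability at most $4^n\exp(-B\tau^2/(32J^2\sigma^2))$. This is at most $e^{-L}/J$ for a suitable multiple $B$ of $n$ with $B=O(\sigma^2\tau^{-2}(n+L)J^2)$.

Outside this event, suppose half the current arms have mean at least $a'$. At least $n'/4$ of those are accurately estimated. If they all survive, they make up at least half the survivors. Otherwise every survivor has estimate at least $a'-\tau/(2J)$, so at least $n'/4$ survivors have mean at least $a'-\tau/J$. Induction over the rounds finishes the proof. ∎

**Lemma 3 (Choosing anchors).** For $\eta\le1$, one can find $(\Lambda,\eta)$-spanning anchors with $O(\sigma^2\eta^{-2}L\log^3(2L))$ users, except with probability $2e^{-L}$.

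*Proof.* Put $A=\sqrt\Lambda$. A *random system* $S$ consists of $s$ independent uniform levels of each factor. Write $u_j$ for the rows of $U_k$. By (T2), with probability at least $0.9$ we have $\sum_{j\in S_k}u_ju_j^\top\succeq\frac{s}{2d}I$ in every mode. The least-norm weights representing any $u_i$ then satisfy $\|a\|_2^2\le2\mu_0r/s$, so $\|a\|_1\le A$. Thus $S$ is $(A,0)$-spanning with probability at least $0.9$.

To *audit* $S$, draw a fresh random system $S'$. Use $O(\sigma^2/\eta'^2)$ users to estimate all of $\prod_k(S_k\sqcup S_k')$ within $\eta'$, with probability at least $0.9$. The audit passes if every estimated slice indexed by any $S_k'$ is within $(1+A)\eta'$ of a combination, of $\ell_1$ norm at most $A$, of those indexed by $S_k$. An $(A,0)$-spanning system passes with probability at least $0.9$.

Conversely, suppose $S$ passes with probability above $0.2$. Then some passing audit has accurate estimates and an $(A,0)$-spanning $S'$. For that $S'$, each true slice indexed by $S_k'$ is represented by $S_k$ within $2(1+A)\eta'$ on $\prod_{l\ne k}S_l'$. Expanding an arbitrary cell through $S'$ in all $m$ modes shows that $S$ is $(A^2,2(1+A)A^m\eta')$-spanning. Take $\eta'=\eta/(2(1+A)A^m)$.

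Draw $n_*$ random systems. By Hoeffding's inequality, at least half are $(A,0)$-spanning, except with probability $e^{-L}$. Apply Lemma 2 with audits as pulls, $a=0.9$ and $\tau=1/2$. ∎

## EC.2 Proofs

### EC.2.1 Proof of Proposition 1

**Proof sketch.** Low rank lets us exchange levels between similar good combinations. Doing so in each factor produces a well-spread distribution on good combinations, to which (T1) applies.

**Step 1: An exchange inequality.** Let $M$ be a $[0,1]$-valued matrix of rank at most $r$, and let $\eta\le1$. We partition its positions into $O(\eta^{-(r-1)/2})$ classes so that any $(i,j),(i',j')$ in one class satisfy

$$
\max\{M_{ij'},M_{i'j}\}\ge\min\{M_{ij},M_{i'j'}\}-\eta. \tag{2}
$$

Choose rows that form a basis of the row space with maximum volume. By Cramer's rule, $M_{ij}=\langle x_i,y_j\rangle$ with $x_i\in[-1,1]^r$ and $y_j\in[0,1]^r$. The zero entries form one class, for which (2) is trivial. Every other position has $t=\|x_i+y_j\|_\infty\in(0,2]$.

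Cut the boundary of $[-1,1]^r$ into $O(\eta^{-(r-1)/2})$ pieces of Euclidean diameter at most $\sqrt\eta$. Classify $(i,j)$ by the piece containing $(x_i+y_j)/t$. For two positions in one class, put $a=x_i/t-x_{i'}/t'$ and $b=y_j/t-y_{j'}/t'$. Then $\langle a,b\rangle\le\|a+b\|_2^2/4\le\eta/4$. Multiplying by $tt'\le4$ gives

$$
\frac{t'}tM_{ij}+\frac t{t'}M_{i'j'}-M_{ij'}-M_{i'j}\le\eta .
$$

The entries are nonnegative and $t'/t+t/t'\ge2$, so (2) follows.

**Step 2: A spread distribution.** We construct a random $(5\epsilon/8)$-good combination $X$ with

$$
\Pr(X_I=x_I)\le CK^{|I|-1}g^{-|I|}\qquad\text{for all nonempty }I\subseteq[m]\text{ and all }x_I. \tag{3}
$$

Let $X^{(0)}$ be uniform on $g$ disjoint $(\epsilon/2)$-good combinations. It satisfies (3) for singletons, and for all $I$ if $K=g$. Otherwise put $\eta=\epsilon/(8m)$, so that Step 1 gives at most $K_0=O(K)$ classes in each matricization.

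We build $X^{(k)}$ inductively. It will be $(\epsilon/2+k\eta)$-good and will satisfy (3) for all singletons and all nonempty $I\subseteq[k]$.

View $X=X^{(k-1)}$ as a position in the mode-$k$ matricization. Given its class, draw an independent copy $X'$ from the same conditional law. Let $Y$ be $X$ with its $k$-th coordinate replaced by $X_k'$. Let $E$ be the event that the class has probability at least $1/(2K_0)$ and that $Y$ is $(\epsilon/2+k\eta)$-good.

The first condition holds with probability at least $1/2$. Given the class, so does the second, by (2) and the exchangeability of $X$ and $X'$. Hence $\Pr(E)\ge1/4$. Let $X^{(k)}$ have the law of $Y$ given $E$.

If $I$ is a singleton or omits $k$, then $Y_I$ has the law of $X_I$. If $k\in I\subseteq[k]$ and $|I|\ge2$, then

$$
\Pr(Y_I=x_I,E)\le\Pr(X_{I\setminus k}=x_{I\setminus k})\cdot2K_0\Pr(X_k=x_k).
$$

Conditioning on $E$ costs a factor of at most 4. This completes the induction, and $X^{(m)}$ satisfies (3).

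**Step 3: Subsampling.** Replace each coordinate of $X$ by a uniformly chosen copy. Let the *half-pool* keep each pool level independently with probability $1/2$. It contains each copy with probability $\rho=p/(2\lceil p\rceil)$.

The law of $X$ has rational probabilities, so we can apply (T1) to a list with proportional multiplicities. Two combinations that agree exactly on $I$ are both kept with probability $\rho^{2m-|I|}$. By (3),

$$
\frac{\bar\Delta}{(\sum_j\mathbb EI_j)^2}\le C\sum_{j=1}^mK^{j-1}\Big(\frac2{pg}\Big)^j\le\frac{C'}{C_1L}.
$$

The last step uses $pg\ge C_1K^{1-1/j}L^{1/j}$ for $1\le j\le m$, which holds because the right side is monotone in $j$. The constant $C'$ does not depend on $C_1$. So the half-pool contains no $(5\epsilon/8)$-good combination with probability at most $e^{-C_1L/(2C')}$.

Suppose the pool has fewer than $10mL$ disjoint combinations of this quality. The levels of a maximal disjoint family then meet every such combination in the pool. The half-pool drops all these levels with probability at least $2^{-10m^2L}$. The supposition therefore has probability at most $2^{10m^2L}e^{-C_1L/(2C')}$, which is at most $e^{-L}$ for large $C_1$. ∎

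### EC.2.2 Proof of Theorem 1

**Proof sketch.** Only about $L$ readings go wrong, and each damages a bounded number of disjoint good combinations. The others survive because the quota exceeds the number of competitive levels.

**Step 1: Budget.** Round $\ell$ starts with at most $7q_{\ell-1}+m$ active levels. Every direct test marks or deactivates an unmarked active level. So there are at most $\bar n=O(\Psi)$ readings in total, and each round uses $O(\sigma^2\Psi\log(2\Psi))$ users.

There are $O(\log(2/\epsilon))$ rounds. The anchors, the block and the final halving use $O(\sigma^2\epsilon^{-2}L\log^3(2L))$ users. Since $\Psi\ge L/\epsilon^2$, the stated budget follows.

**Step 2: Good events.** Call a reading in round $\ell$ *faulty* if its error exceeds $\gamma_\ell/C_0$. Except with probability $6e^{-L}$, all of the following hold.

(a) The anchors are $(\Lambda,\gamma_R/C_0)$-spanning, and the block is estimated within $\gamma_R/C_0$.

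(b) The pool contains $10mL$ disjoint combinations of mean at least $\mu_\circ:=\mu_\star-5\epsilon/8$. Fix such a family and call its members *targets*.

(c) For $0\le\ell\le R$, fewer than $6q_\ell$ pool levels have gap at most $32\gamma_\ell$.

(d) At most $L$ readings are faulty.

Lemma 3, a sub-Gaussian tail bound and Proposition 1 give (a) and (b), with total failure probability $4e^{-L}$.

For (c), note that $32\gamma_\ell\ge2^{R-\ell}\epsilon$. By (1), the count has mean at most $q_\ell$, and $q_\ell\ge mL4^{R-\ell}$. Chernoff's bound gives failure probability at most $\sum_\ell2^{-6q_\ell}\le e^{-L}$. The case $\ell=0$ shows that the pool is not too large.

For (d), each reading is faulty with conditional probability at most $1/(e\bar n)$. So (d) fails with probability at most $\binom{\bar n}L(e\bar n)^{-L}\le e^{-L}$.

**Step 3: Most targets survive.** By Lemma 1, a prediction in round $\ell$ is accurate within $\gamma_\ell$ unless one of its profiles has a faulty reading. Each rejection can therefore be charged to a faulty direct or profile reading. No reading is charged twice, because rejected levels are deactivated. So there are at most $L$ rejections.

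Call a target *clean* if none of its levels ever has a faulty profile reading or belongs to a rejected combination. At least $10mL-(m+1)L\ge8mL$ targets are clean.

Suppose a clean target $y$ is active at the start of round $\ell<R$ and has an unmarked level at the end of the loop. Then $y$ was eligible throughout. Hence at least $7q_\ell$ levels were marked, and every tested $x$ had

$$
\widehat{\mathcal T}_x\ge\widehat{\mathcal T}_y\ge\mu_\circ-\gamma_\ell .
$$

If $x$ was accepted on a reading that was not faulty, then $\mathcal T_x\ge\mu_\circ-4\gamma_\ell\ge\mu_\star-32\gamma_\ell$. Faulty direct readings account for at most $mL\le q_\ell$ marked levels. So at least $6q_\ell$ pool levels have gap at most $32\gamma_\ell$, contradicting (c). Every clean target therefore reaches round $R$.

**Step 4: Selection.** Each greedy choice meets at most $m$ targets, and $n_*<8L$. So the greedy step finds $n_*$ combinations, each with prediction at least $\mu_\circ-\gamma_R$. They are disjoint, so at most $L\le n_*/4$ of them involve a faulty profile reading. The rest have mean at least $\mu_\circ-2\gamma_R\ge\mu_\star-3\epsilon/4$.

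Lemma 2 now returns an $\epsilon$-good combination, except with probability $e^{-L}$. The total error probability is at most $7e^{-L}\le\delta$. ∎

### EC.2.3 Proofs of Theorem 2 and Proposition 2

**Proof sketch.** We use the equality case of Hölder's inequality to make a combination good only if all its levels have the same hidden type. An auxiliary experiment erases a level whenever the design is about to complete such a combination. If the budget is small, few erasures are needed, and a change of measure transfers the failure to the real experiment.

**Step 1: The tensors.** Let $d=\lfloor H/16\rfloor$. By assumption, $d/g$ exceeds any constant we need. Give each level a nonnegative vector $v_{k,i}\in\mathbb R^r$ with $\|v_{k,i}\|_m\le1$ and $\|v_{k,i}\|_2^2\le2$. Set

$$
\mathcal T_x=\sum_{a=1}^r\prod_{k=1}^mv_{k,x_k}(a).
$$

Hölder's inequality gives $0\le\mathcal T_x\le\prod_k\|v_{k,x_k}\|_m$.

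In each factor, assign each vector $\frac12e_a$ to $\lfloor d/(2r)\rfloor$ *reference* levels. A combination containing one has mean at most $1/2$. The other $d_0\ge d/2$ levels are *candidates*, and they carry the zero vector unless stated otherwise.

Each Gram matrix $\sum_iv_{k,i}v_{k,i}^\top$ has eigenvalues in $[d/(16r),2d]$. A matricization is one factor matrix times the transposed Khatri–Rao product of the others. The Gram matrix of that product is the entrywise product of their Gram matrices. Hence the multilinear rank is $(r,\dots,r)$, and the nonzero singular values lie in $[(d/(16r))^{m/2},(2d)^{m/2}]$. Every row leverage is at most $32r/d$, so Assumption 1 holds.

Finally, $H_\epsilon\le H$ whenever each factor has at most $H\epsilon^2$ levels with gap below $1/4$. This is true of every instance to which we apply the design's guarantee.

**Step 2: The first term.** Give the vector $e_1$ to $g$ candidates of each factor $k\ge2$. In factor 1, form $J=\lfloor d_0/g\rfloor$ disjoint groups of $g$ candidates, and give $\frac34e_1$ to the first group. The $j$-th alternative also gives $e_1$ to group $j\ge2$.

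All these tensors lie in $\mathfrak C(H,g,\epsilon)$, and no alternative shares an $\epsilon$-good combination with the base tensor. Some group $j\ge2$ receives at most $N/(J-1)$ users in expectation under the base tensor. By (T3),

$$
N\ge2\sigma^2(J-1)\log\frac1{4\delta}\ge c\sigma^2HL/g. \tag{4}
$$

Let $c_1=\min\{1/(512m^2),\,(r^{-m/4}/\sqrt{2m})^{r-1}\}$. If $K\le L/c_1$, then (4) proves Theorem 2. From now on, assume $K>L/c_1$ and put $K'=\lfloor c_1K\rfloor$.

**Step 3: Hidden types.** Choose $K'$ points $z$ from a grid of spacing $\sqrt{2m\epsilon}$ in $[0,r^{-m/4}]^{r-1}$. The choice of $c_1$ guarantees enough points. Each defines a *type*, whose vector is the entrywise $m$-th root of the probability vector

$$
(1-\|z\|_2^2,\ z_1^2,\dots,z_{r-1}^2).
$$

Each type vector has $\ell_m$ norm 1 and squared Euclidean norm at most 2. A combination whose levels all have the same type has mean 1. For nonnegative numbers $b_1,\dots,b_m$ and $k\ne l$,

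$$
\prod_jb_j^{1/m}\le\frac1m\sum_jb_j-\frac1m\big(\sqrt{b_k}-\sqrt{b_l}\big)^2 .
$$

This is the AM–GM inequality after replacing both $b_k$ and $b_l$ by $\sqrt{b_kb_l}$. Summing over coordinates shows that a combination of unequal types has mean at most $1-2\epsilon$.

Independently give each candidate each type with probability $\beta=2g/(K'd_0)$. With the remaining probability, which is at least $1/2$, make it *null* with vector zero. Write $\theta$ for the assignment and $\pi$ for its law.

Let $n_{k,z}$ count the levels of type $z$ in factor $k$, and let $D=\sum_{k,z}|n_{k,z}-2g/K'|$. Then $\mathbb ED\le m\sqrt{2gK'}\le g/16$, so

$$
\Pr(D\le g/2)\ge7/8. \tag{5}
$$

When $D\le g/2$, there are at least $3g/2$ disjoint combinations of mean 1, and each factor has at most $5g/2$ typed levels. The tensor then stays in $\mathfrak C(H,g,\epsilon)$ after any set of at most $g/2$ candidates is made null.

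**Step 4: The auxiliary experiment.** Let $\zeta=2m\log d$ and $b=\lceil\sigma^2/(2\zeta)\rceil$. A candidate is *opened* when it is assigned for the $b$-th time, before that user's outcome is drawn. The candidates in the recommendation are opened at the end. Simultaneous openings are ordered by factor. At most $h=N/b+1$ levels of each factor are opened.

Define an experiment $\mathbb Q$ as follows. Draw $\theta\sim\pi$ and generate each outcome from the current types. When level $i$ is opened, let $F_i$ be the set of types currently held by an open level in every other factor. If the type of $i$ lies in $F_i$, *erase* it by making it null from then on.

Let $W$ be the set of erased levels and $\theta'$ the final assignment. In $\theta'$, no type is held by open levels of all factors. So the recommendation has mean at most $1-2\epsilon$ under $\theta'$.

We will use one Gaussian estimate twice. Suppose a predictable sequence $D_t\in[-1,1]$ is nonzero at most $j(b-1)$ times, where $j\ge1$. The log-likelihood ratio against the means shifted by $-D_t$ is

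$$
Z=\sigma^{-2}\sum_t\big(D_t\xi_t+D_t^2/2\big).
$$

The exponential martingale gives $\mathbb Ee^{\zeta Z}\le\exp\big((\zeta^2+\zeta)j(b-1)/(2\sigma^2)\big)\le e^{\zeta j/2}$. Hence

$$
\Pr(Z>j)\le d^{-mj}. \tag{6}
$$

**Step 5: Few levels are erased.** Fix a type $z$. For $I\subseteq[m]$, let $A_I$ be the expected number, under $\mathbb Q$, of tuples $x_I$ whose levels are all eventually opened and all originally of type $z$. Set $A_\emptyset=1$. We claim that

$$
A_I\le|I|!\,(4\beta h)^{|I|}. \tag{7}
$$

Fix $x_I$ and $k\in I$. Let $E$ be the event that all levels of $x_I$ are opened, with $x_k$ last. Condition on all original types except that of $x_k$. Before $x_k$ is opened, its type enters no erasure rule and changes the means of at most $b-1$ outcomes. The event $E$ is decided when $x_k$ is opened. By (6), for every type or null value $z'$,

$$
\mathbb Q(E\mid\theta_{x_k}=z)\le e\,\mathbb Q(E\mid\theta_{x_k}=z')+d^{-m}.
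$$

Average over $z'$ and over the remaining types under the prior. This gives

$$
\mathbb Q(E,\ \theta_{x_I}\equiv z)\le e\beta\,\mathbb Q(E,\ \theta_{x_{I\setminus k}}\equiv z)+\beta^{|I|}d^{-m}.
$$

Summing over $x_I$ and $k$ yields $A_I\le\sum_{k\in I}(e\beta hA_{I\setminus k}+\beta^{|I|})$. Since $h\ge1$ and $e+1<4$, induction proves (7).

Put $w=8K'm!(4\beta h)^m$ and $\Phi=2\beta\sum_i|F_i|$, where the sum is over opened levels. Each erased level is the last to open in a full tuple of one original type, so (7) gives $\mathbb E|W|\le w/8$. Applying (7) with $|I|=m-1$ gives $\mathbb E\Phi\le w/16$. By Markov's inequality,

$$
\mathbb Q(|W|+\Phi\le w)\ge3/4. \tag{8}
$$

**Step 6: Change of measure.** Let $\mathsf h$ be the history, including the recommendation. Write $f_{\mathbb Q}(\mathsf h\mid\theta)$ for its density in the auxiliary experiment. Write $f(\mathsf h\mid\theta')$ for its density in the real experiment with fixed types $\theta'$.

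Fix a nonempty set $W'$ of candidates. Suppose the outcome of user $t$ is drawn while some level of $W'$ in that user's combination is unopened. In that case, let $D_t$ be the current mean minus the mean under $\theta$ with $W'$ made null. Otherwise let $D_t=0$.

This sequence is predictable and is nonzero at most $|W'|(b-1)$ times. On the event $W=W'$, its statistic $Z$ equals $\log\big(f_{\mathbb Q}(\mathsf h\mid\theta)/f(\mathsf h\mid\theta')\big)$. When $W$ is empty, the two densities agree. By (6) and a union bound over $W'$,

$$
\mathbb Q\Big(f_{\mathbb Q}(\mathsf h\mid\theta)\le e^{|W|}f(\mathsf h\mid\theta')\Big)\ge1-\sum_{j\ge1}(md)^jd^{-mj}\ge\frac78. \tag{9}
$$

Let $G$ be the intersection of the events in (5), (8) and (9), so that $\mathbb Q(G)\ge1/2$. Suppose $w\le g/2$. On $G$, the tensor of $\theta'$ lies in the class, and the recommendation is not $\epsilon$-good for it. Let $\mathcal E$ be the set of pairs $(\theta',\mathsf h)$ with these two properties.

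A pair $(\theta',\mathsf h)$ determines the opening order and all the sets $F_i$, and hence $\Phi$. Any $\theta$ leading to this pair differs from $\theta'$ only at open levels $i$ that are null in $\theta'$, and there $\theta_i\in F_i$. These assignments have total prior mass at most

$$
\pi(\theta')\prod_i(1+2\beta|F_i|)\le\pi(\theta')e^\Phi .
$$

On $G$ we also have $f_{\mathbb Q}(\mathsf h\mid\theta)\le e^{w-\Phi}f(\mathsf h\mid\theta')$. Therefore

$$
\frac12\le\mathbb Q(G)\le e^w\sum_{\theta'}\pi(\theta')\int\mathbf 1_{\mathcal E}(\theta',\mathsf h)\,f(\mathsf h\mid\theta')\,d\mathsf h\le e^w\delta .
$$

In every case, then, $w\ge\min\{g/2,\log(1/(2\delta))\}\ge cL$, where we used $g\ge K>L$. Substituting the definitions of $w$ and $\beta$ gives

$$
\frac Nb+1\ge c\,\frac Hg\,K^{1-1/m}L^{1/m}.
$$

The right side is at least 2 because $H/g$ is large. Also $b\ge\max\{1,\sigma^2/(4m\log H)\}$. Together with (4), this proves Theorem 2. ∎

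**Proof of Proposition 2.** Use the tensors of Step 1, with the following base assignment.

- In factor 1, give $e_1$ to the first $t$ candidates and $\frac34e_2$ to the next.
- In factor 2, give $e_2$ to the first $t$ candidates and $\frac34e_1$ to the next.
- In every other factor, give each of $e_1$ and $e_2$ to $t$ candidates.

For $t+1<j\le d_0$, the $j$-th alternative also gives $e_2$ to candidate $j$ of factor 1 and $e_1$ to candidate $j$ of factor 2.

The optimal value is $3/4$ for the base tensor and 1 for each alternative. All these tensors have $g_k(0)\ge t$ for every $k$. Each factor has at most $2t+2$ levels with gap below $1/4$, so they all lie in $\mathfrak C(H,1,\epsilon)$.

Every $\epsilon$-good combination of alternative $j$ uses one of its two new levels, and so has mean zero in the base tensor. For some $j$, these two levels receive at most $2N/(d_0-t-1)=O(N/H)$ users in expectation under the base tensor. The claim follows from (T3). ∎
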